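# The Space Cost of Removing Shared Randomness from Locally Private Heavy Hitters

Claude

*Autonomous unpublished manuscript*

## Abstract

Heavy hitters can be learned with optimal error in the local model of differential privacy even if the users share no random bits. We show that this has a polynomial cost at the server. Consider non-interactive $\epsilon$-private protocols with $n$ users, a universe of size $d\ge n$, constant $\epsilon\le 1$, and near-optimal error, and ignore factors polylogarithmic in $d$. With shared randomness, the reports can be aggregated in mergeable summaries of $\sqrt n$ bits. We prove that without it, $n^{2/3}$ bits are necessary and sufficient. The lower bound holds for every client protocol and every merge rule. The same arguments give the tight bounds $\sqrt n$ for a server that reads the reports one at a time, and $n$ for a server that only adds up encodings of them. For single frequency queries we determine the whole trade-off among space, error, $\epsilon\le 1$, and the number of shared bits.

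## 1 Introduction

A large telemetry system receives reports at many machines. Each machine condenses what it has seen, and the summaries are merged until one is left. We study how large these summaries must be when the reports are private and the goal is to find frequent items.

A randomized algorithm $\mathcal A$ is *$\epsilon$-locally differentially private* ($\epsilon$-LDP) if $\Pr[\mathcal A(v)\in E]\le e^\epsilon\Pr[\mathcal A(v')\in E]$ for all inputs $v,v'$ and events $E$. User $t\in[n]$ holds an item $x_t\in[d]$ and sends one $\epsilon$-LDP report. The frequency of $v$ is $f(v)=|\{t:x_t=v\}|/n$. A *frequency oracle* returns an estimate $\hat f(v)$ for a queried item. A *heavy hitters* algorithm lists items with their estimates, and estimates all other items by zero. Its error is $\max_v|\hat f(v)-f(v)|$.

For $\epsilon\le1$ and failure probability $\delta$, the optimal error has order $\epsilon^{-1}\sqrt{\log(1/\delta)/n}$ for one query and $\epsilon^{-1}\sqrt{\log(d/\delta)/n}$ for heavy hitters [9, 10, 21]. The algorithms of Bassily, Nissim, Stemmer and Thakurta [8] and of Wu and Wirth [21] attain or approach these bounds with a table of about $\sqrt n$ counters. They need all users to share random hash functions.

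The authors of the All-or-Nothing (AoN) mechanism [1] argued that such synchronization is hard to deploy, and asked whether it can be avoided. In AoN each user draws her own hash function. This gives an optimal frequency oracle, but the server keeps all the reports. Acharya and Sun [5] obtained optimal error without shared randomness using order $d$ counters. They also showed that users must then send logarithmically many bits. These results suggest that shared randomness is nearly free to remove, but they leave out the space used by the server.

*Can shared randomness be removed while keeping both the error and the summaries small?*

The answer depends on how the reports are aggregated.

**Definition 1.** *In a protocol with $s$ shared bits, the users and the server see a uniform string $\sigma\in\{0,1\}^s$, independent of the data. Each user computes her report from her item, $\sigma$ and private coins, by an algorithm that is $\epsilon$-LDP for every $\sigma$. The protocol is distributed if $s=0$.*

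Unlike [1], we let users know $n$ and the target accuracy, and run different algorithms. This strengthens the lower bounds. Our own clients all run one algorithm, and Section 2.3 removes their knowledge of $n$ at the cost of a factor $O(\sqrt{\log d})$ in the error.

**Definition 2.** *A server of size $S$ answers queries from an $S$-bit summary of the reports. It is*

- ***sequential*** *if it reads the reports in order and keeps $S$ bits between reports;*
- ***mergeable*** *[6] if it works on every binary tree, fixed in advance, whose leaves are the reports. A leaf computes an $S$-bit summary from its report, and every other node computes one from the summaries of its children;*
- ***additive*** *if it maps each report into an abelian group of order at most $2^S$ and keeps the sum.*

*All parts of the server may use unlimited common coins that the users do not see. These coins, $\sigma$, the program, and the scratch space within a step are not charged.*

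Additive servers are mergeable, and mergeable servers can be run sequentially. An oracle is *$\alpha$-accurate* if $\Pr[|\hat f(v)-f(v)|\le\alpha]\ge 2/3$ for every data set and every $v$. The notation $\tilde O,\tilde\Theta$ hides powers of $\log(d/\delta)$.

### Our results.

**Theorem 1.** *Let $0<\epsilon\le1$, $16/\epsilon^2\le n\le d$ and $0<\delta\le1/3$. Define $S^*$ as follows.*

| Server | sequential | mergeable | additive |
|---|---|---|---|
| $S^*$ | $\epsilon\sqrt n$ | $\min\{(\epsilon n)^{2/3},\ \epsilon^2n\}$ | $\epsilon^2 n$ |

*The following hold for distributed $\epsilon$-LDP protocols with each kind of server.*

1. *There is a frequency oracle of size $\tilde O(S^*)$, with $O(\log d)$-bit reports, whose error on any fixed item is $O(\epsilon^{-1}\sqrt{\log(1/\delta)/n})$ with probability $1-\delta$. Querying all items gives heavy hitters with error $O(\epsilon^{-1}\sqrt{\log(d/\delta)/n})$.*
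2. *For any constant $\gamma>0$, the oracle can be made to run in time $\mathrm{poly}(n,\log d)$ with size $\tilde O(n^\gamma S^*)$ and the same error. If $\delta\ge n^{-O(1)}$, so can the heavy hitters algorithm.*
3. *For $1\le A\le\epsilon\sqrt n/4$, every oracle or heavy hitters algorithm that has error at most $A/(\epsilon\sqrt n)$ with probability $2/3$ has size $\Omega(S^*/(A^4\log^2n))$.*

The main result is the middle column. To our knowledge, it is the first polynomial cost of removing shared randomness from this problem that holds however long the reports are. The next theorem gives the value of each shared bit.

**Theorem 2.** *Let $0<\epsilon\le1$, $n\le d$ and $\alpha\le1/4$. Put $G=2^s$ and $\kappa=n\epsilon^2\alpha^2$, and assume $\kappa\ge5120$. The least size of an $\alpha$-accurate $\epsilon$-LDP oracle with $s$ shared bits is*

$$\tilde\Theta\Big(\frac1\alpha\Big),\qquad \tilde\Theta\Big(\frac1\alpha+\frac1\kappa\min\Big\{\frac1{(G\epsilon\alpha^2)^{2/3}},\frac1{G\alpha^2}\Big\}\Big),\qquad \tilde\Theta\Big(\frac1\alpha+\frac1{\kappa G\alpha^2}\Big)$$

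*for sequential, mergeable and additive servers respectively.*

For example, let $\epsilon$ be constant. A distributed oracle with mergeable summaries of size $\tilde O(\sqrt n)$ has best possible error $\tilde\Theta(n^{-9/20})$. Restoring error $\tilde O(n^{-1/2})$ at that size takes $\frac14\log_2n\pm O(\log\log d)$ shared bits.

The cost already appears with a single layer of merging.

**Theorem 3.** *Let $\epsilon=1$, $s=0$ and $n\le d$. Suppose that $J$ collectors receive $n/J$ reports each, and each sends one message to the server. The message length necessary and sufficient for an $\tilde O(n^{-1/2})$-accurate oracle is $\tilde\Theta(\min\{\sqrt{nJ},\,n/J\})$ bits.*

With shared randomness, $\tilde O(\sqrt n)$ bits suffice for every $J$.

The exponent $2/3$ arises as follows. A machine holding $N$ reports can recognize the hash buckets of mass above roughly $1/\sqrt N$. Once these are handled separately, a fixed table of about $n/\sqrt N$ counters has small enough bias. The machine can also keep its $N$ reports. The smaller of the two costs peaks at $N=n^{2/3}$. For the lower bound we construct about $n/\sqrt N$ perturbations of the data. A machine cannot tell which one will matter, and a shorter summary cannot retain information about most of them.

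**Related work and borrowed ideas.** Polynomial gaps between public and private coins are known for distribution testing [2, 3, 4]. From [3, 4] we take the idea of hiding a perturbation in the directions that a fixed set of channels measures poorly. Fisher information was used for communication constraints by Barnes, Han and Özgür [7]. The new difficulty is that a large change in one frequency need not be feasible around a common base distribution, and an informative base distribution tells a machine what to keep. The sequential upper bound shows that this matters.

The additive bound is a noisy analogue of Ganguly's $\Omega(\alpha^{-2})$ bound for deterministic sketches [15]; see also [18]. Our algorithm uses Reed–Solomon sketches [18] and list-recoverable codes [16, 19]. It also uses Estan and Varghese's idea of giving an item its own counter when its buckets are heavy [13]. Streaming and mergeable computation were compared in general in [14]. Other costs of private aggregation have been studied for secure summation [11] and for streaming in the central model [12].

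## 2 Track-or-Tabulate (ToT) Mechanism

View items as strings in $\{0,1\}^L$, where $L=\lceil\log_2d\rceil$. Let $p_v$ be the polynomial of degree less than $L$ whose coefficients are the bits of $v$. We may assume $\delta\ge e^{-n}$, since otherwise the error bounds are trivial.

Call functions $g_1,\dots,g_k:\{0,1\}^L\to[B]$, with $k$ even, *$(\ell,M)$-recoverable* if the following holds. For all sets $H_1,\dots,H_k\subseteq[B]$ of size $\ell$, at most $M$ strings $v$ have $g_i(v)\in H_i$ for more than $k/2$ indices $i$. One such family works for all data sets, so it is a fixed part of the program. The following lemma is standard, and part (b) is the argument of [16, 19].

**Lemma 1.** *Let $1\le\ell\le d$.*

*(a) There is an $(\ell,32\ell)$-recoverable family with $k=2L$ and $B=16\ell$.*

*(b) For constant $\gamma\in(0,1]$ there is an $(\ell,\ell L^{O(1)})$-recoverable family with $k=L^{O(1)}$ and $B\le\ell^{1+\gamma}L^{O(1)}$. It can be evaluated, and the qualifying strings listed, in time $\mathrm{poly}(\ell,L)$.*

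*Proof.* (a) Choose the functions at random. For fixed sets $H_i$, a string qualifies with probability at most $2^k16^{-k/2}=2^{-2L}$. So $32\ell+1$ strings qualify with probability at most $2^{-L(32\ell+1)}$. There are at most $2^{Bk}=2^{32\ell L}$ choices of the sets, and a union bound applies.

(b) Let $\tau=\lceil(32L^2)^{1/\gamma}\rceil$, and let $m\le4L$ be least with $\tau^m>4\ell$. Let $k$ be the least power of two with $k\ge4L\tau m$, so that $k\le\tau^{1+\gamma}$. Fix an irreducible $E\in\mathbb F_k[X]$ of degree $L$. For $i\in\mathbb F_k$, let $g_i(v)$ consist of the values at $i$ of the polynomials $p_v^{\tau^j}\bmod E$, for $0\le j<m$. Then $B=k^m\le(4\ell\tau)^{1+\gamma}$.

Given the sets $H_i$, find a nonzero $\Phi(X,Z_0,\dots,Z_{m-1})$ that vanishes on every $\{i\}\times H_i$, with degree less than $k/4$ in $X$ and less than $\tau$ in each $Z_j$. It exists because $(k/4)\tau^m>k\ell$. Substituting the $m$ polynomials of a qualifying string gives a polynomial of degree less than $k/2$ with more than $k/2$ roots. This polynomial is zero.

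Divide $\Phi$ by the largest power of $E$ that divides it. Then $p_v$ is a root of the nonzero polynomial $\Phi(X,Z,Z^\tau,\dots,Z^{\tau^{m-1}})$ over the field $\mathbb F_k[X]/E$. Its degree in $Z$ is less than $\tau^m\le4\ell\tau$. Finding $E$, $\Phi$ and the roots takes polynomial time. ∎

The mechanism has parameters $\alpha\in[1/(\epsilon\sqrt n),1]$ and $\theta\in[1,1/\alpha]$, and integers $N\ge2$ and $r\ge0$. It uses a family from Lemma 1 with $\ell=\lceil\theta\rceil$. Put

$$\Gamma=8k\sqrt{2\ln(8nkB/\delta)},$$

and let $q$ be the least power of two with $q\ge20L(1+2\Gamma)/(\theta\alpha)$.

Identify $\mathbb F_q$ with the strings of $\log_2 q$ bits. Let $I_\sigma$ be the set of elements that begin with $\sigma$. The server draws $r$ uniform bits $\sigma'$ of its own, and $I\subseteq I_\sigma$ is the set of elements that begin with $\sigma\sigma'$. Prefixes that are too long are truncated. Writing $\rho=|I|/|I_\sigma|$, we have

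$$|I|=\max\{1,q/(G2^r)\},\qquad 2^{-r}\le\rho\le2^{-r}+G/q.\tag{1}$$

For Theorem 1 we take $s=r=0$, so that $I=I_\sigma=\mathbb F_q$ and $\rho=1$.

### 2.1 ToT Client Protocol

We use a binary version of AoN [1]. To *report a key* $z$, which is a bit string, draw a uniform affine function over $\mathbb F_2$ and write it as a $\pm1$-valued function $h$. If $h(z)=1$, send $h$. Otherwise send $h$ with probability $e^{-\epsilon/3}$, and an empty message with the remaining probability. The *vote* of the message for a key $z'$ is $h(z')$ if $h$ was sent, and $0$ otherwise.

> **Algorithm 1: ToT Client Protocol**
>
> Input: an item $x$.
>
> 1. Draw $i\in[k]$ uniformly. Send $i$ and report the key $g_i(x)$.
> 2. Draw $j\in[k]$ and $y\in I_\sigma$ uniformly. Send $j,y$ and report the key $(g_j(x),p_x(y))$.
> 3. Report the key $x$.
>
> The three parts use independent private coins.

**Lemma 2.** *Algorithm 1 is $\epsilon$-LDP and sends $O(\log d)$ bits. When $z$ is reported, the expected vote for $z'$ is $\beta\cdot\mathbf 1[z'=z]$, where $\beta=(1-e^{-\epsilon/3})/2\ge\epsilon/8$.*

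*Proof.* The indices do not depend on the item. The empty message has probability $\beta$ for every key, and the probability of any other message changes by a factor of at most $e^{\epsilon/3}$ between keys. Composing the three parts gives privacy. All keys and indices have $O(L)$ bits.

The expected vote for $z$ is $\frac12-\frac12e^{-\epsilon/3}$. For $z'\ne z$, the sign $h(z')$ is uniform and independent of whether $h$ is sent. ∎

### 2.2 ToT Frequency Oracle

Identify a node $w$ of the merge tree with the set of $n_w$ users below it. Call $w$ *small* if $n_w<N$, and *large* otherwise. Call a user *retained* if her point $y$ lies in $I$.

> **Algorithm 2: ToT Frequency Oracle**
>
> Every node $w$ stores $n_w$ and two tables. These are added when nodes merge.
>
> - $C^1_w[i,b]$ is the sum of the votes for $b$ of the first parts with index $i$.
> - $C^2_w[j,y,b,c]$, for $y\in I$, is the sum of the votes for $(b,c)$ of the second parts with indices $j,y$.
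>
> Every node defines an integer $V_w(v)$ for each item $v$.
>
> 1. A small node stores the third parts of its retained users. $V_w(v)$ is the sum of their votes for $v$.
> 2. At a large node, the $\ell$ buckets $b$ of each row $i$ with largest $C^1_w[i,b]$ are *closed*, with ties broken by index. The others are *open*. An item $v$ is *tracked* if $g_i(v)$ is closed in more than $k/2$ rows.
> 3. For each tracked $v$, the node computes and stores $V_w(v)=V_{w'}(v)+V_{w''}(v)$, where $w',w''$ are its children.
> 4. For untracked $v$, let $O_w$ be the first $k/2$ rows in which the bucket of $v$ is open, and define
> $$V_w(v)=2\sum_{j\in O_w}\sum_{y\in I}C^2_w[j,y,g_j(v),p_v(y)].$$
>
> Output: $\hat f(v)=V_{\rm root}(v)/(\beta\rho n)$.

Each $V_w(v)$ can be computed from what $w$ stores. We analyze the oracle on merge trees that satisfy the following condition:

$$\text{there are at most }\epsilon^2n/\theta^2\text{ pairwise disjoint large nodes.}\tag{2}$$

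Fix $v$. Descend from the root along every branch, stopping at the first node that is small or at which $v$ is untracked. These *terminal* nodes partition the users, and they depend only on the first parts of the reports. By step 3, $V_{\rm root}(v)$ is the sum of $V_w(v)$ over the terminal nodes. Hence $n\hat f(v)=\sum_tW_t$, where $W_t$ is the contribution of user $t$ to her terminal node, divided by $\beta\rho$.

Condition on $\sigma,\sigma'$ and all first parts. The $W_t$ are then independent, and

$$|W_t|\le\frac{16}{\epsilon\rho},\qquad \mathbb E W_t^2\le\frac{128}{\epsilon^2\rho}.\tag{3}$$

Let $\Delta$ be the conditional expectation of $\hat f(v)-f(v)$.

**Lemma 3.** *We always have $\Delta\ge0$. Under (2), with probability $1-\delta/2$ over the first parts, $\mathbb E_{\sigma,\sigma'}\Delta\le\alpha/20$.*

*Proof.* The *load* of bucket $(i,b)$ at $w$ is the number of users in $w$ with $g_i(x_t)=b$. By Lemma 2, $(k/\beta)C^1_w[i,b]$ is an unbiased estimate of it. There are fewer than $2n$ nodes. By Hoeffding's inequality and a union bound, with probability $1-\delta/2$ all these estimates have error at most $\Gamma\sqrt{n_w}/\epsilon$. Assume this.

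Consider an open bucket together with the $\ell$ closed buckets of its row. One of these $\ell+1$ buckets has load at most $n_w/(\ell+1)$, and its estimate is at least that of the open bucket. So every open bucket has load at most

$$U_w=n_w/\theta+2\Gamma\sqrt{n_w}/\epsilon.$$

By (2) and Cauchy–Schwarz, the sum of $U_w$ over the large terminal nodes is at most $(1+2\Gamma)n/\theta$.

If $x_t=v$, then $\mathbb EW_t=1$. If $x_t\ne v$ and the terminal node of $t$ is small, then $\mathbb EW_t=0$. If $x_t\neq v$ and the terminal node $w$ is large, then

$$\mathbb EW_t=\Pr_{j\in O_w}[g_j(x_t)=g_j(v)]\cdot\Pr_{y\in I}[p_{x_t}(y)=p_v(y)].$$

Thus $\Delta\ge0$. The first factor sums to at most $U_w$ over $t\in w$. The first parts are independent of $\sigma,\sigma'$, and averaging over $\sigma,\sigma'$ makes $y$ uniform in $\mathbb F_q$. So the second factor averages to at most $L/q$. Therefore $\mathbb E_{\sigma,\sigma'}\Delta\le L(1+2\Gamma)/(q\theta)\le\alpha/20$. ∎

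**Lemma 4.** *Assume (2).*

*(a) If $s=r=0$, then with probability $1-\delta$,*
$$|\hat f(v)-f(v)|\le\frac{\alpha}{20}+\frac{16}{\epsilon}\sqrt{\frac{2\ln(4/\delta)}{n}}.$$

*(b) If $\delta=1/10$ and $2^r\le\kappa/5120$, then $|\hat f(v)-f(v)|\le\alpha$ with probability at least $3/4$.*

*Proof.* Part (a) follows from Lemma 3, (3) and Hoeffding's inequality. In (b), the event of Lemma 3 fails with probability at most $1/20$. On that event, Markov's inequality gives $\Pr[\Delta>\alpha/2]\le1/10$. By (1), (3) and Chebyshev's inequality, $\hat f(v)$ differs from its conditional mean by more than $\alpha/2$ with probability at most $512/(\kappa\rho)\le1/10$. ∎

**Upper bounds for the oracles.** Use the family of Lemma 1(a). Every counter has $O(\log n)$ bits, and $Bq=\tilde O(1/\alpha)$. By (1), the tables and the tracked items take

$$\tilde O\Big(\frac1\alpha+\frac1{2^rG\theta\alpha^2}\Big)\tag{4}$$

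bits. If $r=0$, a small node stores fewer than $N$ third parts. If $r>0$, we allow it $2\rho N+O(\log n)$ of them and give up on overflow. By a Chernoff bound, overflow occurs anywhere with probability at most $1/20$. The success probability in Lemma 4(b) thus stays above $2/3$.

*Sequential server.* Take $\theta=1/\alpha$ and $N=2$, and merge each new report into the current summary. The large nodes are nested, so (2) holds. The size is $\tilde O(1/\alpha)$.

*Additive server.* Take $\theta=1$, $k=2$ and $B=1$, and close no buckets. Keep only $C^2$, with entries modulo $2n+1$, and apply step 4 at the root. The load there is at most $n$, so Lemmas 3 and 4 hold without (2). The size is (4) with $\theta=1$.

*Mergeable server.* If $G\alpha^2>\epsilon^2$, the minimum in Theorem 2 is $1/(G\alpha^2)$, and we use the additive server. Otherwise put

$$R=(G\epsilon\alpha^2)^{-2/3},\qquad\theta=\epsilon\sqrt R,\qquad N=\lceil R\rceil+1.$$

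Then $1\le\theta\le1/\alpha$ and $R=1/(G\theta\alpha^2)$. Every tree has at most $n/R=\epsilon^2n/\theta^2$ disjoint large nodes, so (2) holds. By (1) and $q\ge1/(\theta\alpha)$, we have $\rho N=O(R/2^r+1/\alpha)$. The size is $\tilde O(1/\alpha+R/2^r)$.

For Theorem 2, take the largest $r$ allowed by Lemma 4(b). For Theorem 1(1), take $s=r=0$ and $\alpha=1/(\epsilon\sqrt n)$, and replace $\delta$ by $\delta/d$ for heavy hitters. Using Lemma 1(b) instead multiplies the size by $\tilde O(n^\gamma)$ and makes every step polynomial time. This gives the oracle in Theorem 1(2).

For Theorem 3, a collector can forward its reports in $\tilde O(n/J)$ bits. Alternatively, if $n/J\ge2$, it can merge them one at a time with $\alpha=n^{-1/2}$, $\theta=\sqrt{n/J}$, $N=2$ and $r=0$, and send the summary. The resulting tree has at most $J$ disjoint large nodes, so (2) holds. The size (4) is $\tilde O(\sqrt{nJ})$.

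### 2.3 ToT Heavy Hitters

To finish Theorem 1(2) we use the prefix search of [8], with a large alphabet as in [21]. Cut the items into $m=O(\log d/\log n)$ blocks of at most $\lceil\log_2n\rceil$ bits. Put $\eta=\epsilon^{-1}\sqrt{m\log(n/\delta)/n}$. We may assume that $\eta$ is below a small constant, so $m\le n$.

Each user picks a uniform level $j\in[m]$ and announces it. She runs Algorithm 1 on her first $j$ blocks, with parameters tuned for $n'=\min\{n,\lceil2n/m\rceil\}$ users and failure probability $\delta/(4mn^2)$. The server keeps one summary per level.

By Bernstein's inequality, two things hold with probability $1-\delta/2$. Every level has at most $n'$ users. Also, for each of the at most $nm$ prefixes that occur, $m/n$ times its count within its level is within $O(\eta)$ of its frequency. Condition on such a choice of levels. The $m$ oracles are now independent. The proof of Lemma 4(a), read as a bound on counts, also applies to fewer than $n'$ users. So a rescaled query has error $O(\eta)$, except with probability $\delta/(4mn^2)$.

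At each level, extend the surviving prefixes by one block in all ways, and keep the $n$ candidates with the largest estimates. There are at most $2n^2$ candidates, and they depend only on earlier levels. Hence all queries have error $O(\eta)$ with probability $1-\delta/2$.

At most $n$ prefixes of each length have nonzero frequency. A prefix whose frequency exceeds a large multiple of $\eta$ has a larger estimate than every candidate of frequency zero, so it survives. The final list therefore has error $O(\eta)$. This is $O(\epsilon^{-1}\sqrt{\log d/n})$ when $\delta\ge n^{-O(1)}$.

The same sampling argument handles users who do not know $n$. Each tunes her client for $2^j$ users, with $j\in[L]$ uniform. The server keeps the reports with $2n/L\le2^j<4n/L$. The error grows by a factor $O(\sqrt L)$.

## 3 Lower Bounds

Throughout this section $1/(\epsilon\sqrt n)\le\alpha\le1/4$, so $\kappa\ge1$. Put $a=20\alpha$ and $\lambda=\ln n$. We start with a standard bound that holds for any number of shared bits.

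**Lemma 5.** *An $\alpha$-accurate oracle that answers from $S$ bits has $S=\Omega(1/\alpha)$.*

*Proof.* Take $m=\lfloor1/(4\alpha)\rfloor$ uniform bits. If bit $j$ is one, give item $j$ to $\lceil3\alpha n\rceil\le4\alpha n$ users. Give item $m+1$ to everyone else. The summary, together with coins independent of the data, predicts each bit with probability $2/3$. By Fano's inequality, $S=\Omega(m)$. ∎

The main work is the following lemma.

**Lemma 6.** *Let $D\ge8$ and $N\le n$ be integers such that*

$$\text{(i) }\ 12\lambda a\sqrt D\le1,\qquad\text{(ii) }\ \lambda D\le GN,\qquad\text{(iii) }\ \lambda N\epsilon^2(a^4D^2+Ga^2)\le3.$$

*Split the users into $\lceil n/N\rceil$ groups of size at most $N$. Suppose that the reports of each group are separately compressed to $S$ bits, and that an $\alpha$-accurate oracle is computed from these summaries. Then $S=\Omega(D/(G\kappa))$. If the summaries are additive, condition (iii) is not needed.*

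### 3.1 The Hard Instances

Condition (i) gives $D\le n\le d$. We use only the items in $[D]$. Let $U$ be the uniform distribution on $[D]$, and let $Q_{t,\sigma}$ be the law of the report $Y_t$ when $x_t\sim U$ and the shared string is $\sigma$.

Define $\phi_{t,\sigma}(y)\in\mathbb R^D$ so that the report on item $x$ has density $1+\phi_{t,\sigma}(y)_x$ with respect to $Q_{t,\sigma}$. By privacy, every coordinate has absolute value at most $e^\epsilon-1\le2\epsilon$. If $x_t\sim P$, the report has density $1+\langle P,\phi_{t,\sigma}\rangle$. In particular $\langle U,\phi_{t,\sigma}\rangle=0$.

Under $Q_{t,\sigma}$, the vector $\phi_{t,\sigma}$ has mean zero, and its covariance matrix has trace at most $4\epsilon^2D$. So at most $D/(8G)$ of its eigenvalues exceed $32G\epsilon^2$. Take the span of the corresponding eigenvectors, over all $G$ values of $\sigma$, together with the all-ones vector. This space has dimension at most $1+D/8\le D/4$. Let $\Pi_t$ be the projection onto its orthogonal complement, and put

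$$z_{t,v}=a\Pi_te_v\qquad(v\in[D]).$$

The coordinates of $z_{t,v}$ sum to zero, and $\|z_{t,v}\|_2\le a$. The nonnegative numbers $1-(\Pi_t)_{vv}$ have average at most $1/4$ over $t$ and $v$. Hence at least $D/2$ items satisfy

$$\frac1n\sum_tz_{t,v}(v)\ge a/2=10\alpha.\tag{5}$$

The vector $U+z_{t,v}$ may have negative entries. We repair it with

$$c_{t,v}(x)=\max\{0,\,-z_{t,v}(x)-1/(2D)\}.$$

The inequality $w-1/(2D)\le Dw^2/2$ gives

$$\|c_{t,v}\|_1\le a^2D/2\le1/2.\tag{6}$$

Repairing the whole negative part of $z_{t,v}$ could cost mass of order $a\sqrt D$. The smaller bound (6) is what yields the exponent $2/3$.

For $u\in[0,1]$ define

$$P^u_{t,v}=(1-\|c_{t,v}\|_1)\,U+c_{t,v}+u\,z_{t,v}.$$

The first term is at least $1/(2D)$ in every coordinate, so this is a probability distribution. In *instance $(v,u)$*, the items $x_t\sim P^u_{t,v}$ are drawn independently. They are independent of $\sigma$ and of the server's coins.

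Now fix $\sigma$ and the server's coins, and drop $\sigma$ from the notation. Put $\xi_t=a\Pi_t\phi_t$, whose coordinate $v$ is $\xi_{t,v}=\langle z_{t,v},\phi_t\rangle$. In instance $(v,u)$, the report $Y_t$ has density $1+\psi^u_{t,v}$ with respect to $Q_t$, where

$$\psi^u_{t,v}=\langle c_{t,v},\phi_t\rangle+u\,\xi_{t,v}.$$

Under $Q_t$, both $\xi_t$ and $\psi^u_{t,v}$ have mean zero. The choice of $\Pi_t$ gives

$$\|\xi_t\|_2\le2\epsilon a\sqrt D,\qquad\mathbb E\,\xi_t\xi_t^{\mathsf T}\preceq32G\epsilon^2a^2\,\mathrm{Id}.\tag{7}$$

By (6), $|\langle c_{t,v},\phi_t\rangle|\le\epsilon a^2D$. Together with (7) and (i), this gives

$$|\psi^u_{t,v}|\le3a\sqrt D\le\frac1{4\lambda},\qquad\mathbb E(\psi^u_{t,v})^2\le2\epsilon^2a^4D^2+64G\epsilon^2a^2.\tag{8}$$

### 3.2 The Information in One Summary

We first bound how well $S$ bits can predict a sum of independent vectors. The proof combines symmetrization with the entropic proof of Chang's inequality [17]. Matrix norms are operator norms.

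**Lemma 7.** *Let $Y_t$ be independent random variables, and let $\xi_t=\xi_t(Y_t)$ be bounded vectors of mean zero. If $M$ is a function of the $Y_t$ with at most $2^S$ values, then*

$$\mathbb E\Big\|\mathbb E\Big[\sum_t\xi_t\,\Big|\,M\Big]\Big\|_2^2\le6S\cdot\mathbb E\Big\|\sum_t\xi_t\xi_t^{\mathsf T}\Big\|.$$

*Proof.* Draw two independent copies $Y_t^+,Y_t^-$ of each variable, and let a uniform sign $\omega_t$ select which one is $Y_t$. Let $\mathcal F$ denote all the copies, and put $w_t=\xi_t(Y^+_t)-\xi_t(Y^-_t)$. The unselected copies are independent of $M$, so

$$\mathbb E\Big[\sum_t\xi_t\,\Big|\, M\Big]=\mathbb E\Big[\sum_t\omega_tw_t\,\Big|\, M\Big].$$

By Jensen's inequality, the left side of the lemma is at most

$$\mathbb E\Big\|\sum_tw_t\,\mathbb E[\omega_t\mid M,\mathcal F]\Big\|_2^2\le\mathbb E\Big[\Big\|\sum_tw_tw_t^{\mathsf T}\Big\|\cdot\sum_t\mathbb E[\omega_t\mid M,\mathcal F]^2\Big].$$

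Fix $\mathcal F$. By Pinsker's inequality and the independence of the signs, the last sum has expectation at most $2\sum_tI(\omega_t;M)\le2S\ln2$. Finally,

$$w_tw_t^{\mathsf T}\preceq2\xi_t(Y_t^+)\xi_t(Y_t^+)^{\mathsf T}+2\xi_t(Y_t^-)\xi_t(Y_t^-)^{\mathsf T},$$

and $8\ln2<6$. ∎

We also use the matrix Chernoff bound [20, Theorem 5.1.1]. It says that independent positive semidefinite $D\times D$ matrices $X_t$ of norm at most $K$ satisfy

$$\mathbb E\Big\|\sum_t X_t\Big\|\le(e-1)\Big\|\sum_t\mathbb EX_t\Big\|+K\ln D.$$

By (7) and (ii), any set $T$ of at most $N$ users with $Y_t\sim Q_t$ therefore satisfies

$$\mathbb E\Big\|\sum_{t\in T}\xi_t\xi_t^{\mathsf T}\Big\|\le64NG\epsilon^2a^2+4\epsilon^2a^2D\lambda\le68NG\epsilon^2a^2.\tag{9}$$

The *Fisher information* of a smooth family of positive densities $\mu_u$ is $\int(\partial_u\mu_u)^2/\mu_u$. It adds over independent observations, and it cannot increase when a function is applied to the observation.

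Fix one group and let $M$ be its summary. Let $\mathcal I_v(u)$ be the Fisher information, with respect to $u$, of the law of $M$ in instance $(v,u)$.

**Lemma 8.** *Under the hypotheses of Lemma 6, for every $u_0\in[0,1]$,*
$$\sum_{v\in[D]}\mathcal I_v(u_0)=O(SNG\epsilon^2a^2).$$

*Proof.* Lemma 7 does not apply directly, because the law of the reports at $u_0$ depends on $v$. We use a decoupling step to move this dependence to a random half of the users. Write $\psi_{t,v}=\psi^{u_0}_{t,v}$. Then

$$1+\psi^u_{t,v}=\tfrac12\big(1+2(u-u_0)\xi_{t,v}\big)+\tfrac12\big(1+2\psi_{t,v}\big).$$

By (7), (8) and (i), both expressions in parentheses are positive probability densities with respect to $Q_t$. So the reports can be generated as follows. Choose a uniformly random subset $T$ of the group. Draw $Y_t$ from the first density if $t\in T$, and from the second if $t$ is in the complement $T^c$ within the group.

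Let $\mathcal O=(T,Y_{T^c},M)$. Its Fisher information is at least that of $M$. From now on, expectations refer to the reference law in which $T$ is uniform and the $Y_t\sim Q_t$ are independent. Put

$$\Lambda_v=\prod_{t\in T^c}(1+2\psi_{t,v}),\qquad X=\sum_{t\in T}\xi_t.$$

Relative to the reference law, the density of $\mathcal O$ in instance $(v,u)$ is

$$\Lambda_v\cdot\mathbb E\Big[\prod_{t\in T}\big(1+2(u-u_0)\xi_{t,v}\big)\,\Big|\,\mathcal O\Big].$$

At $u=u_0$ this equals $\Lambda_v$, and its derivative is $2\Lambda_v\mathbb E[X_v\mid\mathcal O]$. Hence

$$\sum_v\mathcal I_v(u_0)\le4\,\mathbb E\sum_v\Lambda_v\,\mathbb E[X_v\mid\mathcal O]^2.\tag{10}$$

Once $T$ and $Y_{T^c}$ are fixed, the $\Lambda_v$ are constants and $M$ is a function of $Y_T$. So Lemma 7 and (9) bound (10) by

$$O(SNG\epsilon^2a^2)\cdot\mathbb E\max_v\Lambda_v.$$

The last factor measures how much the group can learn about which item will be queried. We have $|2\lambda\psi_{t,v}|\le1$ by (8), and $e^x\le1+x+x^2$ for $|x|\le1$. Therefore

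$$\mathbb E(1+2\psi_{t,v})^\lambda\le\mathbb Ee^{2\lambda\psi_{t,v}}\le\exp(4\lambda^2\,\mathbb E\psi_{t,v}^2).$$

Using $D\le e^\lambda$, (8) and (iii), we get

$$\mathbb E\max_v\Lambda_v\le\Big(\sum_v\mathbb E\Lambda_v^\lambda\Big)^{1/\lambda}\le e\cdot\exp\big(4\lambda N\epsilon^2(2a^4D^2+64Ga^2)\big)=O(1).$$

This proves the lemma under (iii).

Suppose instead that the summary is additive. Then $M=M_T+M_{T^c}$, where the two terms are the sums over $T$ and $T^c$. So $\mathcal O$ carries the same information as $(T,Y_{T^c},M_T)$, and $\mathbb E[X\mid\mathcal O]=\mathbb E[X\mid T,M_T]$. Given $T$, this vector is independent of $\Lambda_v$, which has mean one. Thus $\Lambda_v$ can be deleted from (10). Lemma 7 and (9) then finish the proof without (iii). ∎

### 3.3 Completing the Proofs

*Proof of Lemma 6.* The server's view consists of $\sigma$, its coins and all the group summaries. Let $\mathrm{TV}_v$ be the total variation distance between its views in instances $(v,0)$ and $(v,1)$. For any smooth family of positive densities,

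$$\mathrm{TV}(\mu_0,\mu_1)^2\le\|\sqrt{\mu_1}-\sqrt{\mu_0}\|_2^2\le\int_0^1\|\partial_u\sqrt{\mu_u}\|_2^2\,du,$$

and the integrand is one quarter of the Fisher information.

Given $\sigma$ and the coins, the at most $2n/N$ group summaries are independent. Add the bounds of Lemma 8 over the groups, and average over $\sigma$ and the coins using Jensen's inequality. This gives

$$\sum_{v\in[D]}\mathrm{TV}_v^2=O(SnG\epsilon^2a^2)=O(SG\kappa).\tag{11}$$

Now let $v$ satisfy (5). The means of $f(v)$ in the two instances differ by at least $10\alpha$. In each instance, $f(v)$ has standard deviation at most $1/(2\sqrt n)\le\alpha/2$. By Chebyshev's inequality and accuracy, $\hat f(v)$ is within $4\alpha$ of the mean of $f(v)$ with probability at least $2/3-1/36$. So $\mathrm{TV}_v>1/4$. At least $D/2$ items satisfy (5), and (11) gives $D=O(SG\kappa)$. ∎

**Lower bounds in Theorems 1 and 2.** Lemma 5 supplies the term $1/\alpha$ for all three servers. For a mergeable server, take

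$$D=\Big\lfloor\min\Big\{\frac1{(12\lambda a)^2},\ \Big(\frac{G}{\lambda^2\epsilon^2a^4}\Big)^{1/3}\Big\}\Big\rfloor,\qquad N=\lceil\lambda D/G\rceil.$$

We may assume $D\ge8G$, since otherwise the bound below follows from $S\ge1$. Then $N\le2\lambda D/G\le n$, and (i) and (ii) hold. The left side of (iii) is at most

$$2\lambda^2\epsilon^2a^4D^3/G+2\lambda^2a^2D\le3.$$

Choose a merge tree in which each group is a subtree. Lemma 6 gives

$$S=\Omega\Big(\frac1\kappa\min\Big\{\frac1{\lambda^2G\alpha^2},\ \frac1{(\lambda G\epsilon\alpha^2)^{2/3}}\Big\}\Big).$$

For an additive server, take $N=n$ and $D=\lfloor(12\lambda a)^{-2}\rfloor$, where again we may assume $D\ge8$. Conditions (i) and (ii) hold, so $S=\Omega(1/(\kappa\lambda^2G\alpha^2))$.

This proves Theorem 2. Setting $G=1$ and $\alpha=A/(\epsilon\sqrt n)$ proves Theorem 1(3), because a heavy hitters list is also a frequency oracle. ∎

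**Lower bound in Theorem 3.** Here $G=\epsilon=1$. We may assume $\alpha\ge n^{-1/2}$, and we have $na^2=\tilde O(1)$. If $J<\lambda na^2$, apply Lemma 5 to the concatenation of the $J$ messages. Otherwise take $N=n/J$ and

$$D=\Big\lfloor\min\Big\{\frac1{(12\lambda a)^2},\ \frac N\lambda,\ \frac1{a^2\sqrt{\lambda N}}\Big\}\Big\rfloor.$$

Conditions (i)–(iii) hold, and the minimum is $\tilde\Theta(\min\{n/J,\sqrt{nJ}\})$. If $D<8$ there is nothing to prove, and otherwise Lemma 6 gives the claim. ∎
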